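# MINIMAX ESTIMATION OF A MULTIVARIATE NORMAL MEAN WITH LIMITED SHARING OF THE DATA

Claude

*Autonomous unpublished manuscript*

A $p$-variate normal mean is to be estimated, with known covariance matrix $\Sigma$ and quadratic loss with matrix $Q$, when each coordinate of the estimate must be computed from restricted information. If linear statistics are shared, the usual estimator can be improved exactly when a $3\times3$ matrix, formed from $\Sigma Q$ and the shared statistics, can be chosen nonsingular. If each coordinate is observed at a separate station, and the stations exchange bits without common randomness, no bounded number of bits permits improvement. For $p\ge3$ and all $Q$ and $\Sigma$, the worst-case number of bits needed for data of norm at most $R$ has exact order $\log\log\log R$. This many bits suffice to come arbitrarily close to any minimax risk function on any bounded set, while remaining exactly minimax. If the largest stations hold two coordinates, and $\Sigma Q$ leaves the plane of one of them invariant, the order is $\log\log^*R$.

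## 1. Introduction

Suppose that $X$ is $N_p(\theta,\Sigma)$ and that $\theta$ is estimated under the loss $(\delta-\theta)^tQ(\delta-\theta)$, where $\Sigma$ and $Q$ are known and positive definite. Put $Z=X-\theta$. The *saving* of an estimator $\delta=X+\gamma$ is the risk of $X$ minus the risk of $\delta$:

$$D(\theta)=-E_\theta[2Z^tQ\gamma+\gamma^tQ\gamma]. \tag{1}$$

Since $X$ is minimax with constant risk $\operatorname{tr}(Q\Sigma)$, $\delta$ is minimax exactly when $D\ge0$.

Stein (1956) and James and Stein (1961) showed that a positive saving is possible for $p\ge3$. Berger (1976) and Hudson (1974) found a simple minimax class for arbitrary $Q$ and $\Sigma$, and Berger exhibited admissible members of it. The choice among minimax estimators was pursued by Berger (1982) and Tan (2015). In this theory each coordinate of the estimate may use all of the data. The question treated here is how much of the data it has to use.

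Section 2 gives a necessary and sufficient condition, for every $Q$ and $\Sigma$, when the shared information consists of linear statistics. For $Q=\Sigma=I$ and shared coordinates, the condition is that some three coordinates all see one another. In general it depends on the minors of $\Sigma Q$. For instance, the means of a time series can be estimated in real time with uniformly smaller total squared error if the noise is a moving average of order two, but not if it is an autoregression of order two. Sections 3 and 4 treat the exchange of bits. They give the lower and upper bounds stated in the summary, together with a version for a fixed number of bits.

Quadratic Gaussian problems in which each decision maker has separate information were studied by Radner (1962), for a given prior. Gutmann (1982) showed that the Stein effect cannot occur for finite sample spaces. Here the messages are discrete, but every station keeps its own real observation. Zhang, Duchi, Jordan and Wainwright (2013), Braverman et al. (2016), and Szabó and van Zanten (2020) study the communication needed for a central estimator to attain a minimax rate. In the present problem the minimax risk is attained without any communication, and the issue is whether $X$ can be dominated.

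Below, $e_1,\dots,e_p$ are the coordinate vectors, $|x|$ is the Euclidean norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $c$ and $C$ denote positive constants which may change from line to line. Estimators which agree almost everywhere are identified. By the triangle inequality, every minimax estimator satisfies

$$E_\theta\,\gamma^tQ\gamma\le4\operatorname{tr}(Q\Sigma)\quad\text{for all }\theta. \tag{2}$$

## 2. Minimax estimators based on shared linear statistics

For each $i$, let $H_i$ be a subspace of $\mathbb R^p$ containing $e_i$. Call $\delta$ *feasible* if each $\delta_i$ is a function of the statistics $h^tX$, $h\in H_i$. Thus $X$ itself is feasible.

Consider the following condition.

$(\mathrm A_k)$ *There are distinct indices $i_1,\dots,i_k$, and a $k\times p$ matrix $L$ whose rows lie in $H_{i_1}\cap\dots\cap H_{i_k}$, such that $B=L\Sigma QJ$ is nonsingular, where $J=(e_{i_1},\dots,e_{i_k})$.*

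When it holds, put $Y=LX$ and $\|y\|_B^2=(JB^{-1}y)^tQ(JB^{-1}y)$, and define

$$\delta(X)=X-r(\|Y\|_B^2)\,JB^{-1}Y/\|Y\|_B^2. \tag{3}$$

For $L=J=I$ this is the estimator of Berger and Hudson.

**THEOREM 1.** *Suppose that $(\mathrm A_k)$ holds with $k\ge3$, that $0\le r\le2(k-2)$, and that $r$ has a bounded, continuous, nonnegative derivative. Then (3) is feasible and minimax.*

**PROOF.** Only the coordinates $i_1,\dots,i_k$ are altered, and each of them may use $Y$. Let $g(y)=r(\|y\|_B^2)y/\|y\|_B^2$, with Jacobian matrix $\dot g$. Integration by parts, as in Stein (1981), gives

$$E_\theta[Z^tQJB^{-1}g(Y)]=E_\theta\operatorname{tr}\{\Sigma QJB^{-1}\dot g(Y)L\}=E_\theta\operatorname{div}g(Y).$$

Therefore

$$D(\theta)=E_\theta\big[r\{2(k-2)-r\}/\|Y\|_B^2+4r'\big]\ge0.\qquad\square \tag{4}$$

The next theorem shows that when (3) is unavailable, every other method fails as well.

**THEOREM 2.** *A feasible minimax estimator other than $X$ exists if and only if $(\mathrm A_3)$ holds. In that case there is one whose saving is positive for every $\theta$.*

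**PROOF.** If $(\mathrm A_3)$ holds, take $r=1$ in (3) and (4).

For the converse, let $\mathcal G$ be the set of $\gamma$ such that $X+\gamma(X)$ is minimax and each $\gamma_i$ is invariant under translation by $H_i^\perp$. Assume that $\mathcal G\ne\{0\}$.

The set $\mathcal G$ is convex, and it is bounded in $L^2(N(0,\Sigma))$ by (2). It is closed, by Fatou's lemma applied to the loss. Hence it is weakly compact. Translations of the argument map $\mathcal G$ into itself. They are weakly continuous there, because on a bounded set the weak topology is determined by continuous test functions of compact support.

Choose a subspace $K$ of largest dimension for which some nonzero $\gamma\in\mathcal G$ is invariant under translation by $K$. Fix such a $\gamma$, and let $\mathcal I=\{i:\gamma_i\ne0\}$. For $i\in\mathcal I$, the set

$$\{\tilde\gamma\in\mathcal G:\ \tilde\gamma\text{ is }K\text{-invariant and }\tilde\gamma_i=\gamma_i\}$$

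is nonempty, convex and weakly compact, and it is preserved by translations in $H_i^\perp$. By the Markov–Kakutani theorem, commuting continuous affine maps of such a set into itself have a common fixed point. The fixed point is nonzero and is invariant under $K+H_i^\perp$. The choice of $K$ forces $H_i^\perp\subset K$. Thus

$$K^\perp\subset H_i\quad\text{for every }i\in\mathcal I. \tag{5}$$

Let $P$ be the orthogonal projection onto $K^\perp$, and let $W$ be the span of the vectors $P\Sigma Qe_i$, $i\in\mathcal I$. If three of these vectors are independent, use them as the rows of $L$ and use their indices in $J$. Then $L\Sigma QJ$ is their Gram matrix, and $(\mathrm A_3)$ follows from (5).

It remains to exclude $\dim W\le2$. This is done by a differential inequality for the bias, in the manner of Hodges and Lehmann (1951) and Stein (1956). The function $b(\theta)=E_\theta\gamma(X)$ is smooth and $K$-invariant, and $E_\theta[Z\gamma_i]=\Sigma\nabla b_i$. Since $\nabla b_i\in K^\perp$,

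$$E_\theta[Z^tQ\gamma]=\sum_{i\in\mathcal I}(P\Sigma Qe_i)^t\nabla b_i=\operatorname{div}v,\qquad v=P\Sigma Qb.$$

By (1) and Jensen's inequality, $b^tQb\le-2\operatorname{div}v$. The field $v$ takes its values in $W$, so its divergence involves only derivatives along $W$. If $W=\{0\}$, it follows that $b=0$. Otherwise, on any translate of $W$ and for any compactly supported Lipschitz function $\psi$ on it,

$$\int\psi^2b^tQb\le4\int\psi\,v^t\nabla\psi\le C\Big(\int\psi^2|b|^2\Big)^{1/2}\Big(\int|\nabla\psi|^2\Big)^{1/2}.$$

Hence $\int\psi^2|b|^2\le C\int|\nabla\psi|^2$. Take $\psi(w)=(1-\kappa\log\langle w\rangle)_+$ and let $\kappa\downarrow0$. In dimension one or two the right side tends to zero, so again $b=0$. Completeness of the normal family now gives $\gamma=0$, a contradiction. $\square$

**COROLLARY 1.** *Suppose that $\delta_i$ may use the coordinates $X_j$, $j\in N_i$, where $i\in N_i$.*

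(a) *$X$ can be dominated if and only if $\Sigma Q$ has a nonsingular $3\times3$ submatrix such that $j\in N_i$ for each of its rows $j$ and columns $i$.*

(b) *If $\Sigma Q$ is diagonal, $X$ can be dominated if and only if there is a set $S$ of three indices with $S\subset N_i$ for all $i\in S$.*

(c) *Let $Q$ be diagonal and $N_i=\{1,\dots,i\}$. Let $\Sigma=(\sigma_{|i-j|})$, for a fixed sequence making $\Sigma$ positive definite for every $p$. If there are constants $\alpha,\beta$ with $\sigma_{n+2}=\alpha\sigma_{n+1}+\beta\sigma_n$ for all $n\ge0$, then $X$ cannot be dominated for any $p$. Otherwise it can be dominated for all large $p$.*

**PROOF.** For three given indices, a suitable $L$ exists exactly when the corresponding columns of $\Sigma Q$, restricted to the rows in $N_{i_1}\cap N_{i_2}\cap N_{i_3}$, have rank three. This proves (a), and (b) follows.

In (c), let $i_1$ be the smallest column index of a permitted submatrix. Apart from positive column factors, its entries are $\sigma_{(i-i_1)+(i_1-j)}$, with both summands nonnegative. As $p$ increases, these submatrices exhaust the $3\times3$ submatrices of the Hankel matrix $(\sigma_{a+b})_{a,b\ge0}$. By Kronecker's theorem, that matrix has rank at most two exactly when the stated recursion holds. $\square$

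Note that for $Q=\Sigma=I$, a centered moving window of three observations permits no improvement, whereas a window of five does. On a complete bipartite graph no improvement is possible, although each coordinate may see half of the data. The recursion in (c) holds for ARMA(2,1) noise. It fails for a moving average of order two, whose leading $3\times3$ Hankel minor is $-\sigma_2^3\ne0$.

## 3. A lower bound on communication

Now let the coordinates be partitioned among *stations*. Station $s$ observes the block $X^s$ and must estimate the corresponding block of $\theta$.

The stations write bits on a common board. The contents of the board determine who writes next and when to stop. Each bit is drawn with a probability depending on the board and on the writer's block. There is no common source of randomness, and the procedure must stop with probability one for every value of $X$. Such a procedure is called a *protocol*, and the final contents $m$ of the board are its *transcript*.

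Multiplying the probabilities of the successive bits gives the familiar product property of communication complexity (see Kushilevitz and Nisan (1997)):

$$q_m(x)=\Pr(m\mid X=x)=\prod_sq_{ms}(x^s),\qquad0\le q_{ms}\le1. \tag{6}$$

Station $s$ then announces $X^s+a_{ms}(X^s)$, where the functions $a_{ms}$ are arbitrary. By convexity, nothing would be gained by randomizing this last step. Write $a_m(x)$ for the vector with blocks $a_{ms}(x^s)$.

Let $N(R)$ be the number of transcripts having positive probability for some $x$ with $|x|\le R$. If at most $b$ bits are sent for such $x$, then $N(R)\le2^b$. Put

$$\ell_1(R)=\log\log R,\qquad\ell_2(R)=\log^*R,$$

where $\log^*R$ is the number of times the logarithm must be applied to $R$ to reach a value at most one.

**THEOREM 3.** *Suppose that each station holds at most $d$ coordinates, where $d=1$ or $2$. Given $\theta_0$ and $\sigma>0$, there are positive constants $c$ and $R_*$, depending only on $p,Q,\Sigma,\theta_0,\sigma$, with the following property. If an estimator computed by a protocol satisfies $D(\theta_0)\ge\sigma$ and $D(\theta)\ge-\eta$ for all $\theta$, where $\eta\ge0$, then*

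$$N(R)\ge c\,\ell_d(R)\quad\text{whenever }R\ge R_*\text{ and }\eta R\le1.$$

*In particular, the bound holds for all large $R$ if the estimator dominates $X$. Hence no protocol using a bounded number of bits yields such an estimator.*

**PROOF.** It will be shown that at every scale some transcript must be useful, and that a single transcript can be useful over only a limited range of scales.

Put $n=N(R)$, which may be assumed finite, and $T=(\log R)/(p+1)$. Let $\tau_0$ be a sufficiently large constant, and take $R_*$ so large that $T\ge\tau_0$. For a vector $x$ of any dimension, write $w_\tau(x)=\exp(-e^{-2\tau}|x|^2/2)$.

For $\tau_0\le\tau\le T$, give $\theta$ the prior $N(0,e^{2\tau}I-\Sigma)$. Subtracting $\Sigma$ from a prescribed marginal covariance is the device of Strawderman (1971) and Berger (1976). Here it makes the marginal density proportional to $w_\tau$, which factors over the stations. Also $E(Z\mid X)=e^{-2\tau}\Sigma X$. The risk is bounded, so (1) may be averaged over the prior, giving

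$$\sum_m\int q_m\,[a_m^tQa_m+2e^{-2\tau}x^t\Sigma Qa_m]\,w_\tau\,dx\le Ce^{p\tau}\eta\le Ce^{-\tau}. \tag{7}$$

Define $S(\tau)=\sum_m\int q_m|a_m|^2w_\tau\,dx$, which is finite. The assumption $D(\theta_0)\ge\sigma$ implies $E_{\theta_0}|\gamma|^2\ge c$. The $N(\theta_0,\Sigma)$ density is at most $Cw_\tau$ for $\tau\ge\tau_0$, so $S(\tau)\ge c$.

Consider the ball $|x|\le2(p\tau)^{1/2}e^\tau$, which lies in the ball of radius $R$. Inside it, the linear term in (7) is at least $-C\tau^{1/2}e^{-\tau}|a_m|$. Outside it, the linear term plus half of the quadratic term is at least $-Ce^{-4\tau}|x|^2$. The integral of $e^{-4\tau}|x|^2w_\tau$ over the outside is

$$e^{(p-2)\tau}\int_{|z|^2>4p\tau}|z|^2e^{-|z|^2/2}dz\le Ce^{-2\tau}.$$

Since $S(\tau)\ge c$, the exponentially small terms can be absorbed, and (7) yields

$$S(\tau)\le C_1\tau^{1/2}e^{-\tau}\sum\nolimits'_m\int q_m|a_m|w_\tau\,dx. \tag{8}$$

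The prime restricts the sum to the $n$ transcripts counted by $N(R)$.

For a pair $\nu=(m,s)$, define

$$A_\nu(\tau)=\prod_{s'\ne s}\int q_{ms'}w_\tau,\qquad B_\nu(\tau)=\int q_{ms}|a_{ms}|^2w_\tau,\qquad M_\nu(\tau)=e^{-\tau}\int q_{ms}|a_{ms}|w_\tau,$$

each integral being over the block of one station. Discard the pairs for which $A_\nu$ vanishes identically. For the others $B_\nu$ is finite and nondecreasing. By (6) and (8),

$$S=\sum_\nu A_\nu B_\nu\le C_1\tau^{1/2}\sum\nolimits'_\nu A_\nu M_\nu, \tag{9}$$

and the last sum has at most $pn$ terms.

Let $\tau_1=\max(\tau_0,\log n)$. If $\tau_1>T$, then $n>e^T$ and there is nothing to prove. Otherwise, for each pair in the primed sum, let $\mathcal E_\nu$ be the set of $\tau\in[\tau_1,T]$ at which

$$B_\nu(\tau)\le2C_1\tau^{1/2}M_\nu(\tau)\quad\text{and}\quad M_\nu(\tau)\ge e^{-(p+2)\tau}. \tag{10}$$

These sets cover $[\tau_1,T]$. Indeed, the pairs violating the first inequality contribute at most $S/2$ to the right side of (9). Since $A_\nu\le Ce^{p\tau}$ and $n\le e^\tau$, those violating the second contribute at most $C\tau^{1/2}e^{-\tau}$, which is less than $S/2$.

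The size of a single set $\mathcal E_\nu$ will now be bounded. The subscript $\nu$ is dropped.

*Station $s$ holds one coordinate.* The Cauchy–Schwarz inequality gives $M(\tau)^2\le Ce^{-\tau}B(\tau)$. Thus (10) implies

$$ce^{-(2p+3)\tau}\le B(\tau)\le C\tau e^{-\tau},\qquad\tau\in\mathcal E.$$

Because $B$ is nondecreasing, any two points $u\le u'$ of $\mathcal E$ satisfy $u'\le Cu$. Hence

$$\int_{\mathcal E}d\tau/\tau\le C. \tag{11}$$

*Station $s$ holds two coordinates.* In the plane, $\int e^\tau|x|^{-1}w_\tau\,dx=Ce^{2\tau}$. The Cauchy–Schwarz inequality therefore gives

$$M(\tau)^2\le C\int q_{ms}|a_{ms}|^2\,e^{-\tau}|x|\,w_\tau\,dx.$$

Moreover, for $x\ne0$,

$$\int_{-\infty}^\tau e^{-u}|x|\,w_u(x)\,du=\int_{e^{-\tau}|x|}^\infty e^{-z^2/2}dz\le Cw_\tau(x).$$

It follows that $G(\tau)=\int_{-\infty}^\tau M(u)^2du$ satisfies $G\le CB$. By (10), $1/\tau\le CG'(\tau)/G(\tau)^2$ on $\mathcal E$.

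Let $u\in\mathcal E$. Since $e^\tau M(\tau)$ is nondecreasing, $G(u+1)\ge e^{-2}M(u)^2\ge e^{-2-2(p+2)u}$. Integrating $G'/G^2$ from $u+1$ onward gives

$$\int_{\mathcal E\cap[u,\infty)}d\tau/\tau\le1+C/G(u+1)\le e^{C_2u}. \tag{12}$$

By (11), the final bound in (12) also holds for a station with one coordinate, if $C_2$ is large enough.

If $d=1$, the covering property and (11) give $\log(T/\tau_1)\le Cn$. Hence $\log T\le Cn$, which is the assertion.

If $d=2$, define $\tau_2,\tau_3,\dots$ by

$$\log(\tau_{j+1}/\tau_j)=2p\,e^{(C_2+1)\tau_j}.$$

At most $pn\le pe^{\tau_j}$ of the sets $\mathcal E_\nu$ meet $[\tau_1,\tau_j]$. By (12), they cannot cover $(\tau_j,\tau_{j+1}]$. Whenever $\tau_{j+1}\le T$, some new set must therefore meet this interval. It follows that $T<\tau_{pn+2}$. For $\tau_0$ large, $\tau_{j+1}\le\exp\exp\exp\tau_j$, and so

$$\log^*T\le3(pn+1)+\log^*\tau_1\le Cn.\qquad\square$$

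## 4. Minimax estimators using few bits

The communication required by Theorem 3 for any improvement at all turns out, under the conditions below, to be enough to imitate an arbitrary minimax estimator.

**THEOREM 4.** *Let $p\ge3$ and $\varepsilon>0$. Let $\delta^*(X)$ be any minimax estimator, with saving $D^*$. There is an estimator computed by a protocol for which*

$$D(\theta)>0\ \text{ for all }\theta,\qquad D(\theta)\ge D^*(\theta)-\varepsilon\ \text{ for }|\theta|\le1/\varepsilon. \tag{13}$$

*It can be chosen so that, for large $R$,*

(a) *$N(R)\le C\ell_1(R)\{\log\ell_1(R)\}^p$, whatever $Q$, $\Sigma$ and the stations may be;*

(b) *$N(R)\le C\ell_2(R)\{\log\ell_2(R)\}^p$, if some station holds two coordinates whose plane is mapped into itself by $\Sigma Q$;*

(c) *$N(R)\le C$, if the principal submatrix of $\Sigma Q$ belonging to some station has rank at least three.*

*Here $C$ may depend on $\delta^*$ and $\varepsilon$. In (a) and (b), with $d=1$ and $2$ respectively, the same estimator can also be computed by a protocol sending at most $C\log\ell_d(R)$ bits when $|X|\le R$.*

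Note that when a station holds exactly two coordinates, the condition in (b) is met if $Q=\Sigma^{-1}$, or if $Q$ and $\Sigma$ are block diagonal by station.

It is convenient to write estimators as $X-Q^{-1}\Sigma^{-1}g$, where $g$ may be randomized. With Berger's norm $\|g\|^2=g^t\Sigma^{-1}Q^{-1}\Sigma^{-1}g$, the saving is

$$D[g](\theta)=E_\theta[2Z^t\Sigma^{-1}g-\|g\|^2], \tag{14}$$

which is concave in $g$.

The main step is to construct one improvement. The connection between inadmissibility and transience (Brown (1971)), and that between transience and flows of finite energy (Lyons (1983)), suggest regarding $g$ as a flow to infinity. The flow used here passes through a very sparse sequence of boxes, moving in one block of coordinates at a time.

**LEMMA.** *In each case of Theorem 4 there are numbers $R_k\uparrow\infty$, and an estimator $X-Q^{-1}\Sigma^{-1}g^0$ computable within the stated bounds, such that $E(|g^0|^2\mid X=x)$ is locally integrable and*

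$$D[g^0](\theta)\ge cR_k^{-5/2}P_\theta(|X|\le R_k)\quad\text{for all }k\text{ and }\theta. \tag{15}$$

**PROOF.** In case (c), the station in question can use (3) with $k=3$ and $r=1$, without communicating. Then (15) follows from (4), for any sequence $R_k\ge1$.

Put $d=1$ in case (a) and $d=2$ in case (b). Write $x=(z_1,\dots,z_{p-d+1})$, where $z_1\in\mathbb R^d$ and the other $z_j$ are scalars. In case (b), $z_1$ is the given pair of coordinates. With $R_0$ large, set

$$R_{k+1}=R_k^{11/10}\ \ (d=1),\qquad R_{k+1}=\exp(R_k^{1/2})\ \ (d=2),\qquad\Phi_k=R_k^{p-5/2}.$$

Since $p\ge3$, it may be assumed that $\Phi_{k+1}\ge4\Phi_k$.

Let $u_k(z_j)$ be the uniform density on $\{|z_j|\le R_k\}$. If $d=1$, put $v_k=u_k$. If $d=2$, put

$$v_k(z_1)=\frac12u_k(z_1)+\frac{1\{R_k<|z_1|\le R_{k+1}\}}{4\pi|z_1|^2\log(R_{k+1}/R_k)}.$$

In either case $v_k$ is a probability density and $u_k\le2v_k$.

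Let $F_{k1}$ be the continuous radial field on $\mathbb R^d$ (an odd function if $d=1$) with divergence $v_k-u_{k+1}$. For $j\ge2$, let $F_{kj}$ be the odd primitive of $u_k-u_{k+1}$. These functions are Lipschitz and vanish for $|z_j|\ge R_{k+1}$. In one dimension they are bounded by $1/2$. In two dimensions the divergence theorem gives

$$|F_{k1}(z_1)|\le\{2\pi\max(|z_1|,R_k)\}^{-1}.$$

Define a field $g$, with one block for each $z_j$, by

$$g_j(x)=\sum_{k\ge0}\Phi_kF_{kj}(z_j)\prod_{l<j}u_{k+1}(z_l)\prod_{l>j}u_k(z_l). \tag{16}$$

The $k$th term is bounded by $CR_k^{-3/2}$, and its Lipschitz constant in $z_j$ is at most $CR_k^{-5/2}$. Thus $g_j$ is bounded and is Lipschitz in $z_j$.

Put $V_k=v_k(z_1)\prod_{l>1}u_k(z_l)$. The sum over $j$ of the divergences telescopes, and

$$\operatorname{div}g=\sum_k\Phi_k\Big\{V_k-\prod_lu_{k+1}(z_l)\Big\}\ge\frac12\sum_k\Phi_kV_k=:\omega. \tag{17}$$

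Observe that

$$\omega(x)\ge cR_k^{-5/2}\quad\text{if all }|z_j|\le R_k. \tag{18}$$

Call the least $k$ with $|z_j|\le R_k$ the *level* of $z_j$, and let $K$ be the largest level. In (16), the terms with $k<K-1$ vanish. In the remaining terms, the factors involving $z_l$, $l\ne j$, are determined by $K$ and by the set of indices having level $K$. Given this information, the station holding $z_j$ can compute $g_j(x)$.

The terms with $k\ge K$ have total size at most $CR_K^{-3/2}$. If $K\ge1$, the term with $k=K-1$ is bounded as follows.

* If $d=1$, it is at most $CR_{K-1}^{-3/2}\le CR_K^{-4/3}$.
* If $d=2$ and $j\ge2$, it is at most $CR_{K-1}^{1/2}R_K^{-2}\le CR_K^{-4/3}$.
* If $d=2$ and $j=1$, it vanishes off the support of $V_{K-1}$. On that support its square is at most $CR_{K-1}^{-1}\max(|z_1|,R_{K-1})^{-2}$. This is at most $C\Phi_{K-1}V_{K-1}$, because $\log R_K=R_{K-1}^{1/2}$.

Consequently each scalar block satisfies $|g_j|\le\beta_K$, where $\beta_K=CR_K^{-4/3}$. By (18), $\beta_K^2\le C\omega$. In case (b), also $|g_1|^2\le C\omega$.

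For each scalar block, its holder now announces a random sign $\xi_j$ with mean $g_j/\beta_K$. Put $\hat g_j=\beta_K\xi_j$, which is then known to every station. In case (b) put $\hat g_1=g_1$. This block is known only to its holder. That is enough, since $Q^{-1}\Sigma^{-1}=(\Sigma Q)^{-1}$ maps its plane into itself. Every station can therefore compute its part of $Q^{-1}\Sigma^{-1}\hat g$.

Now $E(\hat g\mid X)=g(X)$ and $\|\hat g\|^2\le C\omega(X)$, with $\omega$ bounded. Integrating each coordinate of $g$ by parts in its own variable gives $E_\theta[Z^t\Sigma^{-1}g]=E_\theta\operatorname{div}g$. For a small constant $b>0$, (14) and (17) yield

$$D[b\hat g](\theta)\ge(2b-Cb^2)E_\theta\omega(X)\ge bE_\theta\omega(X).$$

By (18), $g^0=b\hat g$ satisfies (15).

It remains to count the messages. If $|x|\le R$ and $R$ is large, then $K\le C\ell_d(R)$. (For $d=2$, use $R_{k+2}\ge e^{R_k}$.) Announcing all the levels in a self-delimiting binary code, and then the signs, takes at most $C\log\ell_d(R)$ bits.

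To obtain fewer transcripts, first announce $\lceil\log_2(1+\text{level})\rceil$ for each $z_j$. This gives a common upper bound for $K$. Let $k$ descend from that bound, announcing at each step which $z_j$ have level $k$, and stop as soon as one does. Then announce the signs. The transcript is determined by the first announcements, by $K$, by the set of indices having level $K$, and by the signs. This leaves at most $C\ell_d(R)\{\log\ell_d(R)\}^p$ possibilities. $\square$

**PROOF OF THEOREM 4.** Write $\delta^*=X-Q^{-1}\Sigma^{-1}g^*$ and $D^0=D[g^0]$. The field $g^*$ will be cut off and then replaced by a step function, with the resulting losses paid out of $D^0$.

Let $\varphi$ be the $N(0,\Sigma)$ density. Symmetry of the unit ball gives

$$P_\theta(|X-x|\le1)\ge c\varphi(x-\theta)\int_{|v|\le1}\cosh\{v^t\Sigma^{-1}(x-\theta)\}\,dv\ge c\langle x-\theta\rangle^2\varphi(x-\theta).$$

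Together with (15), this shows that for each $\rho$,

$$\langle x-\theta\rangle^2\varphi(x-\theta)\le C_\rho D^0(\theta)\quad\text{for }|x|\le\rho\text{ and all }\theta. \tag{19}$$

*Step 1: cutting off $g^*$.* For small $\alpha,\kappa>0$, let

$$\psi(x)=(1-\kappa\log\langle x\rangle)_+,\qquad g^1=(1-\alpha)\psi^2g^*.$$

With $u=\psi(X)$ and $v=\psi(\theta)$,

$$D[g^1]-(1-\alpha)v^2D^*=(1-\alpha)E_\theta\big[2(u^2-v^2)Z^t\Sigma^{-1}g^*+\{v^2-(1-\alpha)u^4\}\|g^*\|^2\big].$$

Since $0\le u,v\le1$, the arithmetic–geometric mean inequality gives

$$v^2-(1-\alpha)u^4\ge\tfrac12\alpha v^2-C_\alpha(u-v)^2,$$

$$2|(u^2-v^2)Z^t\Sigma^{-1}g^*|\le\tfrac12\alpha v^2\|g^*\|^2+C_\alpha(u-v)^2(|Z|^2+|g^*|^2).$$

Also $|u-v|\le\kappa|Z|(1+|Z|)/\langle\theta\rangle$. By (2), the integrals of $|g^*|^2$ over unit balls are uniformly bounded, and hence so is $E_\theta[(1+|Z|)^4|g^*|^2]$. Therefore

$$D[g^1](\theta)\ge(1-\alpha)\psi(\theta)^2D^*(\theta)-C_\alpha\kappa^2\langle\theta\rangle^{-2}. \tag{20}$$

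The field $g^1$ is square integrable and has compact support. Thus (14) and (19) give

$$D[g^1](\theta)/D^0(\theta)\to0\quad\text{as }|\theta|\to\infty. \tag{21}$$

*Step 2: paying for the error in (20).* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one for $|x|\le1/2$ and to zero for $|x|\ge1$. For $\Lambda\ge1$ and $R_k\ge4\Lambda$, put

$$h(x)=b\,\chi(x/R_k)\langle x\rangle^{-2}\langle x/\Lambda\rangle^{-3/4}x.$$

Without the factor $\chi$, the divergence of this field is at least $b(p-2-\frac34)\langle x\rangle^{-2}\langle x/\Lambda\rangle^{-3/4}$. For a small fixed $b>0$, it follows that

$$2\operatorname{div}h-\|h\|^2\ge c\,\chi(x/R_k)\langle x\rangle^{-2}\langle x/\Lambda\rangle^{-3/4}-C_\Lambda R_k^{-11/4}1\{|x|\le R_k\}.$$

Take expectations, retaining only the event $|Z|\le1$ in the first term. Since $11/4>5/2$, (15) shows that for each $\Lambda$ and all sufficiently large $k$,

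$$D[h](\theta)\ge c_1\langle\theta\rangle^{-2}1\{|\theta|\le\Lambda\}-\tfrac14D^0(\theta), \tag{22}$$

where $c_1$ does not depend on $\Lambda$ or $k$.

Recall that $0\le D^*\le\operatorname{tr}(Q\Sigma)$. Choose $\alpha<1/2$, and then $\kappa$, so small that $C_\alpha\kappa^2\le\alpha c_1$ and

$$(1-2\alpha)(1-\alpha)\psi^2D^*\ge D^*-\varepsilon\quad\text{for }|\theta|\le1/\varepsilon.$$

By (21), choose $\Lambda\ge\max(1,1/\varepsilon)$ so that $|D[g^1]|\le\alpha D^0/4$ for $|\theta|>\Lambda$. Finally choose $k$ so that (22) holds. Put $f=(1-2\alpha)g^1+\alpha h$. Concavity, (20) and (22) give

$$D[f+\alpha g^0]\ge(1-2\alpha)(1-\alpha)\psi^2D^*\,1\{|\theta|\le\Lambda\}+\tfrac12\alpha D^0. \tag{23}$$

*Step 3: discretizing.* The field $f$ is square integrable and vanishes outside some cube. Approximate it in $L^2(dx)$ by a field $\tilde f$ which is constant on the cells of a finite rectangular grid in that cube, and zero outside. By (14), (19) and the Cauchy–Schwarz inequality, once $\int|\tilde f-f|^2dx\le1$,

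$$\begin{aligned}|D[\tilde f+\alpha g^0]-D[f+\alpha g^0]|&\le CE_\theta\big[|\tilde f-f|\,(|Z|+|f|+|\tilde f|+|g^0|)\big]\\&\le C\Big(\int|\tilde f-f|^2dx\Big)^{1/2}D^0(\theta).\end{aligned}$$

The constant does not depend on $\theta$ or $\tilde f$. Choose $\tilde f$ so that the right side is at most $\alpha D^0/4$. By (23), the estimator corresponding to $\tilde f+\alpha g^0$ satisfies (13).

All stations learn $\tilde f(X)$ once it has been announced, for each coordinate, which grid interval contains it or that none does. This adds a bounded number of bits to the protocols of the Lemma, and multiplies $N(R)$ by at most a constant. $\square$

The two bounds also determine how nearly minimax an improved estimator can be when the number of bits is fixed in advance.

**COROLLARY 2.** *Let $p\ge3$, and let the largest station hold $d$ coordinates. Assume that $d=1$, or that $d=2$ and the condition in Theorem 4(b) holds. Let $0<\sigma<D^*(\theta_0)$ for some minimax estimator $\delta^*$. Let $b(\eta)$ be the least $b$ such that some protocol, never sending more than $b$ bits, yields an estimator with $D(\theta_0)\ge\sigma$ and maximum risk at most $\operatorname{tr}(Q\Sigma)+\eta$. Then $b(\eta)$ has exact order $\log\ell_d(1/\eta)$ as $\eta\downarrow0$.*

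**PROOF.** The lower bound is Theorem 3 with $R=1/\eta$.

For the upper bound, take an estimator from Theorem 4 with $D(\theta_0)>\sigma$. Let the stations first announce whether all their levels are at most $k$, and use $X$ if any level exceeds $k$. For large $k$, $\tilde f$ vanishes on that event, and there $|g^0|\le CR_k^{-4/3}$ by the bounds in the Lemma. By (14), the saving changes by at most $CR_k^{-4/3}$, uniformly in $\theta$. For small $\eta$ this is less than both $\eta$ and $D(\theta_0)-\sigma$ for some $k\le C\ell_d(1/\eta)$. The modified protocol sends at most $C\log k$ bits. $\square$

Note that if $D^*(\theta)\to0$ as $|\theta|\to\infty$, then Theorem 4, applied with a smaller $\varepsilon$, gives $D\ge D^*-\varepsilon$ for every $\theta$. This covers the James–Stein estimator and the admissible minimax estimators of Berger (1976). When the largest stations hold two coordinates and the condition in Theorem 4(b) fails, the order of the number of bits lies between $\log\log^*R$ and $\log\log\log R$, and is not determined here.

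Finally, the absence of common randomness is essential in Theorem 3. Suppose that $p\ge3$ and that all stations see an independent integer $k\ge0$, drawn with probability $2^{-k-1}$. In case (a) of the Lemma, let them report whether each level is below, equal to, or above $k$. If $K=k$, they send the signs and use $2^{k+1}\hat g$ in place of $\hat g$; otherwise they use zero. Given $X$, the mean of this field is still $g(X)$, and its second moment is at most $C2^KR_K^{-8/3}\le C\omega$. The proof of (15) is unchanged, so $X$ is then dominated with three bits per coordinate.
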